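# Safe Learning of Lifted Action Models with Arbitrary Bindings: Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot afford a failed plan may still learn its action model from trajectories, provided it uses only actions whose outcomes the trajectories determine. Juba, Le, and Stern showed that in lifted domains about $(2\ln 3)D/\epsilon$ trajectories suffice to solve all but an $\epsilon$ fraction of future problems, where $D$ is the number of parameter-bound atoms. Their theorem assumes that no action binds two parameters to the same object. We remove this assumption. For any family of bindings, $O((W+\ln(1/\delta))/\epsilon)$ trajectories suffice with probability $1-\delta$, where $W$ is the width of an explicit partial order. For injective bindings, $W=D$. Our algorithm returns the strongest safe model in polynomial time, avoiding the exponential compilation of prior work. We prove matching worst-case lower bounds for all safe planners, and show that the optimal leading constant is $1/e$ for both injective and unrestricted bindings.

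## 1 Introduction

A classical planner is only as reliable as the description of actions it is given. Writing this description by hand is difficult, so it is attractive to learn it from plans executed in the past. A learned model, however, may omit a precondition or misplace an effect. When failure is unacceptable, the agent needs a **safe action model**, one whose plans are all valid in the real domain. Planning under this requirement is known as **safe model-free planning** (Stern and Juba 2017).

Juba, Le, and Stern (2021) introduced Safe Action Model (SAM) learning for lifted domains. They proved that the number of trajectories it needs is linear in the potential size of the lifted model. Their result relies on the *injective action binding assumption*: the parameters of every observed action refer to distinct objects. If $A(o,o)$ makes $F(o)$ true, the learner cannot tell which parameter is responsible. For this case they proposed Extended SAM (E-SAM). They gave no sample bound for E-SAM, and it may output exponentially many proxy actions. The injectivity assumption remains in use (Reiter, Gebler, and Geffner 2026).

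In this work, we determine what it costs to drop the assumption. We first present *Guarded SAM*, which replaces the proxy actions by one precondition of polynomial size. We then bound its sample complexity by the width of a partial order, whose elements are the sets of atoms that a binding can merge.

The bound is sharp. Consider $a$ actions with $k$ parameters and $f$ fluents of fixed arity $r$, all over one type, where $k\to\infty$ and $f\gg k+\log a$. With unrestricted bindings and fixed confidence, the optimal number of trajectories is

$$(1+o(1))\,\frac{af}{e\,\epsilon}\cdot\frac{(r+1)^{k+1}}{\sqrt{2\pi rk}}.$$

With injective bindings it is $(1+o(1))\,afk^r/(e\epsilon)$, which improves the bound of Juba et al. by a factor of $2e\ln3\approx5.97$. These lower bounds use a vanishing fraction of additional unary and nullary fluents. Finally, we obtain the same rate for unrestricted bindings, up to a factor depending on $r$, under the delete-then-add semantics of PDDL.

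## 2 Background and Problem Definition

### 2.1 Lifted Domains

A *signature* consists of finite sets of types, lifted fluents $\mathcal F$, and lifted actions $\mathcal A$. Each object has one type. Each fluent and action has a list of typed parameters, and $\mathit{arity}(\cdot,t)$ counts those of type $t$.

A *parameter-bound atom* of an action $A$ is an expression $F(x_1,\dots,x_r)$, where the $x_i$ are parameters of $A$ of the appropriate types, with repetitions allowed. A *parameter-bound literal* is such an atom or its negation. The number of atoms for a pair $(A,F)$, and the total number, are

$$d(A,F)=\prod_t \mathit{arity}(A,t)^{\mathit{arity}(F,t)},\qquad D=\sum_{A,F}d(A,F).$$

A *binding* $b$ maps the parameters of $A$ to objects of their types. It thereby maps each parameter-bound literal $l$ to a grounded literal $b(l)$. A *state* contains exactly one of the two literals of each grounded atom.

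An *action model* $M$ assigns to each action two sets of parameter-bound literals, $\mathit{pre}_M(A)$ and $\mathit{eff}_M(A)$. A triplet $\langle s,\langle A,b\rangle,s'\rangle$ is a *transition* of $M$ if

$$b(\mathit{pre}_M(A))\subseteq s\qquad\text{and}\qquad s'\setminus s\ \subseteq\ b(\mathit{eff}_M(A))\ \subseteq\ s'. \tag{1}$$

This is the consistency condition of Juba et al. All effects hold after the action, so a grounding that both adds and deletes an atom is inapplicable. Section 7 treats the convention in which the add effect prevails.

### 2.2 Safe Model-Free Planning

A *problem* specifies objects, an initial state, and a set of goal literals. A *trajectory* is the sequence of transitions produced by a plan. The learner knows the signature and observes trajectories of an unknown real model $M^*$.

A model is *consistent* if all observed triplets are among its transitions. A learned model is *safe* if all its transitions are transitions of $M^*$. We allow disjunction and equality in the preconditions of a learned model.

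Training and test problems are drawn independently from one distribution over solvable problems. Each is paired with the trajectory of a plan produced by a fixed, possibly randomized, planner. Following Juba et al., a safe model is *$\epsilon$-adequate* if it permits a freshly drawn trajectory with probability at least $1-\epsilon$. Such a model solves a fresh problem with at least this probability. Throughout, $\epsilon,\delta\in(0,1)$ and $L=\ln(1/\delta)$.

**Theorem 1 (Juba, Le, and Stern 2021).** *Suppose all bindings are injective and $m\ge((2\ln3)D+L)/\epsilon$. From $m$ trajectories, SAM learning produces a safe model that is $\epsilon$-adequate with probability at least $1-\delta$.*

### 2.3 Cells and Width

The *pattern* of a binding is the partition of the parameters according to the objects they receive. A *binding family* $\mathcal B$ specifies, for each action, the patterns that may occur in the sampled trajectories. It always includes the injective pattern. Bindings are *unrestricted* if all patterns may occur. Our algorithm is not told $\mathcal B$.

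**Definition 1 (Cell).** A *cell* of a binding $b$ of $A$ is a nonempty set of the form $b^{-1}(g)$, where $g$ is a grounded atom. We write $\mathcal C(A,F)$ for the set of all cells over the fluent $F$ that arise from bindings of $A$ allowed by $\mathcal B$.

The cell of $F(o_1,\dots,o_r)$ is $\{F(x_1,\dots,x_r):x_i\in B_i\}$, where $B_i=b^{-1}(o_i)$. We call the $B_i$ its *blocks*. They are nonempty, and any two are equal or disjoint.

**Definition 2 (Width).** Let $w(A,F)$ be the largest size of an antichain in $\mathcal C(A,F)$, that is, a family of cells none of which contains another. Let $W=\sum_{A,F}w(A,F)$.

The singleton cells form an antichain, so $W\ge D$, with equality for injective bindings. Each pattern contributes at most $d(A,F)$ cells, so $W=O(D)$ when actions have bounded arity.

## 3 Conservative Planning with Arbitrary Bindings

### 3.1 Inference Rules

For each action $A$, we record three things about its observed triplets $\langle s,\langle A,b\rangle,s'\rangle$:

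- $P_A$, the set of literals $l$ with $b(l)\in s$ in every such triplet;
- $U_A$, the set of literals $l$ with $b(l)\in s'$ in every such triplet;
- $\mathcal K_A$, the family of *clauses* $U_A\cap b^{-1}(g)$, one for each such triplet and each literal $g\in s'\setminus s$.

Equation (1) immediately gives the following restatement of the inference rules of Juba et al.

**Observation 1.** *A model $M$ is consistent if and only if, for every $A$, we have $\mathit{pre}_M(A)\subseteq P_A$ and $\mathit{eff}_M(A)\subseteq U_A$, and $\mathit{eff}_M(A)$ meets every clause in $\mathcal K_A$.*

Since $M^*$ is consistent, no clause is empty. Hence the model with preconditions $P_A$ and effects $U_A$ is consistent too.

### 3.2 Guarded SAM Learning

Let $[l'=l]$ denote the conjunction of parameter equalities under which $l'$ and $l$ have the same grounding. It is false if their fluents or signs differ. Guarded SAM computes $P_A$, $U_A$, and $\mathcal K_A$. It gives $A$ the effects $U_A$ and the precondition

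$$\bigwedge_{l\in P_A}l\ \wedge\bigwedge_{l,l'\in U_A}\neg[l'=\neg l]\ \wedge\bigwedge_{l\in U_A}\Big(l\vee\bigvee_{K\in\mathcal K_A}\ \bigwedge_{l'\in K}[l'=l]\Big). \tag{2}$$

The last part says that each possible effect either holds already or is forced by an observed clause. After grounding, the equalities become constants, and what remains is false or a conjunction of literals.

**Theorem 2.** *Given $n$ triplets and fluents of arity at most $r$, Guarded SAM runs in time polynomial in $D$ and the input size. Its preconditions and effects have total size $O((r+1)(n+1)D^2)$.*

*Proof.* Two passes over the triplets compute the three collections. The clauses from one triplet are disjoint and have total size at most $D$. Thus all clauses have total size at most $nD$. Also $\sum_A|U_A|\le2D$, and each expression $[l'=l]$ has at most $r$ equalities. ∎

### 3.3 Safety Property

**Theorem 3.** *The transitions of the Guarded SAM model are exactly the transitions shared by all consistent models. Hence the model is safe, and no model that is guaranteed to be safe permits any other transition.*

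*Proof.* Suppose (2) holds for $b$ in $s$, and let $s'$ be the result of applying $b(U_A)$. Let $M$ be consistent. By Observation 1, $b(\mathit{pre}_M(A))\subseteq s$ and $b(\mathit{eff}_M(A))\subseteq s'$. Any $g\in s'\setminus s$ equals $b(l)$ for some $l\in U_A$ that is false in $s$. By (2), some clause lies in $b^{-1}(g)$. The effects of $M$ meet this clause, so $g\in b(\mathit{eff}_M(A))$. Thus (1) holds for $M$.

Conversely, let $\langle s,\langle A,b\rangle,s'\rangle$ be a transition of every consistent model. Taking the model with preconditions $P_A$ and effects $U_A$ shows that the first two parts of (2) hold and that $s'$ results from applying $b(U_A)$. Now let $l\in U_A$ and $g=b(l)\notin s$. If no clause lay in $b^{-1}(g)$, the effects $U_A\setminus b^{-1}(g)$ would be consistent. They do not produce $g$, a contradiction. So the last part of (2) holds as well. ∎

### 3.4 An Example

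Consider an action $A(x,y,z)$ and a unary fluent $F$. We first observe $A(o_1,o_1,o_2)$, which makes $F(o_1)$ true and leaves $F(o_2)$ false. We then observe $A(o_1,o_2,o_3)$ with all three atoms true before and after. Now $P_A=\emptyset$ and $U_A=\{F(x),F(y)\}$, and the only clause is $U_A$ itself. The learned precondition is

$$(F(x)\vee x=y)\wedge(F(y)\vee x=y).$$

The agent may use $A$ precisely when it does not matter which of $F(x)$ and $F(y)$ is a real effect.

## 4 Sample Complexity Analysis

**Theorem 4.** *From $m$ trajectories, Guarded SAM returns a safe model that is $\epsilon$-adequate with probability at least $1-\delta$ in each of the following cases.*

*(a) The binding family is arbitrary, and*
$$m\ge\frac1\epsilon\Big(\sqrt{W+4D/e}+\sqrt L\Big)^2.$$
*In particular, $m\ge(5W+2L)/\epsilon$ suffices.*

*(b) Bindings are injective, and*
$$m\ge\min\left\{\frac{(2\ln2)D+L}{\epsilon},\ \ \frac{\big(\sqrt{D/e}+\sqrt{|\mathcal A|/e}+2\sqrt{\ln(2/\delta)}\big)^2}{\epsilon}+2\right\}.$$

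*(c) Bindings are unrestricted, fluents have arity at most $r$, and*
$$m\ge\frac1\epsilon\Big((1+\eta)\frac We+\kappa\,\big(|\mathcal A||\mathcal F|+L\big)\Big).$$
*Here $\eta>0$ is arbitrary and $\kappa$ depends only on $r$ and $\eta$.*

Part (a) removes the injectivity assumption from Theorem 1. Part (b) improves Theorem 1 in its own setting whenever $D\ge1$. Parts (b) and (c) give the leading constant $1/e$, which Section 5 shows to be optimal. We prove the theorem through three lemmas.

### 4.1 What a Trajectory Reveals

**Definition 3 (Facts).** A triplet $\langle s,\langle A,b\rangle,s'\rangle$ *reveals* the following facts:

- $\mathrm{pre}(A,l)$, for each literal $l$ with $b(l)\notin s$;
- $\mathrm{post}(A,l)$, for each literal $l$ with $b(l)\notin s'$;
- $\mathrm{chg}(A,C)$, for each $C\in\bigcup_F\mathcal C(A,F)$ that contains the cell of an atom changed by the triplet.

We write $\omega(T)$ for the set of facts revealed by the triplets of a trajectory $T$.

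Let $Q$ be the set of all facts. Order the chg facts of each action by inclusion of their cells, and leave the other $4D$ facts incomparable with everything else. Then $\omega(T)$ is an up-set of $Q$.

**Lemma 1.** *Let $T_1,\dots,T_m$ be the observed trajectories and let $T$ be a fresh one. If $\omega(T)\subseteq\bigcup_i\omega(T_i)$, then the learned model permits $T$. For injective bindings, it suffices that this inclusion holds for the pre facts.*

*Proof.* Fix a triplet $\langle s,\langle A,b\rangle,s'\rangle$ of $T$. Its pre and post facts have been revealed, so $b(P_A)\subseteq s$ and $b(U_A)\subseteq s'$.

Let $g\in s'\setminus s$, and let $C$ be the cell of its atom. Since $\mathrm{chg}(A,C)$ has been revealed, some observed triplet with a binding $b'$ made a literal $g'$ true, where the atom of $g'$ has a cell $C'\subseteq C$. Choose a real effect $l^*$ with $b'(l^*)=g'$. Its atom lies in $C$, so $b(l^*)$ is $g$ or $\neg g$. Real effects hold in $s'$, so $b(l^*)=g$. Therefore $g$ and $g'$ have the same sign, and the clause $U_A\cap b'^{-1}(g')$ lies in $b^{-1}(g)$. By Observation 1, every consistent model satisfies (1) for our triplet. By Theorem 3, the triplet is permitted.

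Now suppose bindings are injective. The new value of a parameter-bound atom then depends only on its old value and the real effects on that atom. So the pre fact that a triplet reveals about an atom determines the post and chg facts it reveals about that atom. ∎

### 4.2 The Probability of a New Fact

One trajectory may reveal many facts, with arbitrary dependence among them. The next lemma handles this. For a finite partial order $Q$, let

$$Z_Q(c)=\sum_{J\subseteq Q\text{ an antichain}}c^{|J|}.$$

**Lemma 2.** *Let $\omega,\omega_1,\dots,\omega_m$ be independent, identically distributed up-sets of a finite partial order $Q$. Let*
$$R=\Pr\big[\,\omega\not\subseteq\omega_1\cup\dots\cup\omega_m\mid\omega_1,\dots,\omega_m\big].$$
*Then $R\le\epsilon$ with probability at least $1-\delta$ under either of the following conditions.*

*(a) $Q$ can be partitioned into $u$ singletons and $v$ further chains, and $m\epsilon\ge(\sqrt{u/e+v}+\sqrt L)^2$.*

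*(b) For some $\lambda\in(0,1)$, we have $\lambda m\epsilon\ge\ln Z_Q(c_\lambda)+L$, where $c_\lambda=\lambda/(e(1-\lambda))$.*

*Proof.* We bound $\mathbb E\,e^{\lambda mR}$ for $\lambda\in(0,1)$. Let $\mu$ be the law of $\omega$, and partition $Q$ into chains $Q_1,\dots,Q_n$. Let $E_{i,j}$ be the collection of up-sets containing the $j$th lowest element of $Q_i$, and put $E_{i,0}=\emptyset$. These collections increase with $j$.

The elements of $Q_i$ missed by the sample form an initial segment, of length $h_i$ say. Hence $R=\mu(\bigcup_iE_{i,h_i})$.

For an integer vector $q$ with $0\le q_i\le|Q_i|$, define

$$x_i(q,j)=m\,\mu\Big(E_{i,j}\setminus\bigcup_{i'<i}E_{i',q_{i'}}\Big).$$

This depends on $q$ only through $q_1,\dots,q_{i-1}$, and $\sum_ix_i(q,q_i)=m\,\mu(\bigcup_iE_{i,q_i})$. Put $y_i(q,0)=1$, and for $j\ge1$ put

$$y_i(q,j)=e^{\lambda x_i(q,j)}-e^{\lambda x_i(q,j-1)}=e^{\lambda x_i(q,j-1)}\big(e^{\lambda(x_i(q,j)-x_i(q,j-1))}-1\big).$$

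Each exponent on the right is $\lambda m$ times the measure of a fixed collection with $\bigcup_{i'<i}E_{i',q_{i'}}$ removed. Consequently $0\le y_i(h,j)\le y_i(q,j)$ whenever $q\le h$ coordinatewise. Telescoping and expanding give

$$e^{\lambda mR}=\prod_i\sum_{j=0}^{h_i}y_i(h,j)=\sum_{q\le h}\prod_iy_i(h,q_i)\le\sum_{q\le h}\prod_iy_i(q,q_i).$$

The last summands are not random. The event $q\le h$ says that the sample avoids $\bigcup_iE_{i,q_i}$, so its probability is at most $\prod_ie^{-x_i(q,q_i)}$. Therefore

$$\mathbb E\,e^{\lambda mR}\le\sum_q\prod_iz_i(q),\qquad z_i(q)=e^{-x_i(q,q_i)}\,y_i(q,q_i). \tag{3}$$

If $q_i=0$, then $z_i(q)=1$. If $q_i=j\ge1$, then

$$z_i(q)\le\int_{x_i(q,j-1)}^{x_i(q,j)}\lambda e^{-(1-\lambda)x}\,dx.$$

So for fixed $q_1,\dots,q_{i-1}$, the sum of $z_i(q)$ over $q_i$ is at most $1+\lambda/(1-\lambda)$. If $Q_i$ is a singleton and $q_i=1$, then with $x=x_i(q,1)$ we have the better bound

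$$z_i(q)=e^{-x}(e^{\lambda x}-1)\le\lambda xe^{-(1-\lambda)x}\le c_\lambda. \tag{4}$$

For (a), let $S=u/e+v$. We may assume $S>0$. Summing (3) over $q_n,q_{n-1},\dots,q_1$ in this order gives $\mathbb E\,e^{\lambda mR}\le\exp(S\lambda/(1-\lambda))$. By Markov's inequality, it suffices that $m\epsilon\ge S/(1-\lambda)+L/\lambda$. Take $\lambda=\sqrt L/(\sqrt S+\sqrt L)$.

For (b), partition $Q$ into singletons, listing every element before all elements below it. Each $q$ is now the indicator of a subset of $Q$. Suppose this subset contains elements $i'$ and $i$, with $i'$ above $i$. Then $i'$ is listed first and $E_{i,1}\subseteq E_{i',1}$, so $x_i(q,1)=0$ and $z_i(q)=0$. Thus only antichains contribute to (3). By (4), $\mathbb E\,e^{\lambda mR}\le Z_Q(c_\lambda)$, and Markov's inequality completes the proof. ∎

### 4.3 Antichains of Cells

In this subsection bindings are unrestricted. Fix a pair $(A,F)$ with $d(A,F)>0$, where $F$ has arity at most $r$. For each type $t$ that occurs in $F$, let $r_t=\mathit{arity}(F,t)$ and $k_t=\mathit{arity}(A,t)$. Put

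$$k=\sum_tk_t,\qquad\sigma^2=\sum_t\frac{k_tr_t}{(r_t+1)^2},\qquad N=|\mathcal C(A,F)|,\qquad w_0=\frac{N}{\sigma\sqrt{2\pi}}.$$

A family of cells is *union-free* if no member is a union of other members.

**Lemma 3.** *For fixed $r$, the following hold uniformly as $k\to\infty$.*

*(a) $w(A,F)=(1+o(1))w_0$.*

*(b) $\ln Z_{\mathcal C(A,F)}(c)\le(c+o(1))w_0$ for every fixed $c\in(0,1]$.*

*(c) Every union-free family of cells has at most $(1+o(1))w_0$ members.*

We use two published results.

1. A product of ranked partial orders that have the normalized matching property and log-concave level sizes has the normalized matching property (Hsieh and Kleitman 1973; Harper 1974). This property is equivalent to the existence of a random maximal chain whose element at each level is uniform on that level (Kleitman 1974).
2. For a sum of independent Bernoulli variables with variance $\tau^2\to\infty$, the largest point probability is $(1+o(1))/(\tau\sqrt{2\pi})$ (see Pitman 1997).

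*Proof.* Implied constants may depend on $r$. Note that $\sigma=\Theta(\sqrt k)$.

*Cells as words.* A cell consists of one *part* per type, namely its $r_t$ blocks of that type, and the parts can be chosen independently. A *word of type $t$* gives each of the $k_t$ parameters a letter in $\{0,\dots,r_t\}$. Reading letter $i$ as membership in block $i$ matches the words that use every nonzero letter with the parts whose blocks are distinct. Only $O(r_t^{k_t})$ words and parts remain unmatched. So a uniform word and a uniform part can be coupled to match except with probability $O(e^{-\gamma k_t})$, where $\gamma=\ln(1+1/r)$.

*A large antichain.* Let $\rho(C)$ be the sum of $|B|-1$ over the distinct blocks $B$ of $C$. Completing these blocks with singletons gives a partition of the $k$ parameters into $k-\rho(C)$ classes. If $C\subsetneq C'$, the partition of $C'$ is strictly coarser. So each level set of $\rho$ is an antichain.

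Under the coupling, $\rho$ of a uniform cell differs from the total number of nonzero letters by $O(1+\sum_tk_te^{-\gamma k_t})=O(1)$ in expectation. That number is a sum of independent Bernoulli variables with variance $\sigma^2$. By the central limit theorem, for fixed $\theta>0$ some interval of length $2\theta\sigma$ contains $\rho$ with probability $2\Phi(\theta)-1+o(1)$, where $\Phi$ is the normal distribution function. Choosing the most frequent value in this interval and then letting $\theta\to0$ gives $w(A,F)\ge(1-o(1))w_0$.

*Typical cells.* Call a type *large* if $k_t\ge k^{3/4}$, and *small* otherwise. Let $\Lambda$ be the set of words on all parameters of large types. Order it coordinatewise, with $0$ below each nonzero letter and nonzero letters incomparable. The rank of a word is its number of nonzero letters. The rank of a uniform word has variance $(1-o(1))\sigma^2$. By result 2, the largest level of $\Lambda$ has size

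$$\nu=(1+o(1))\frac{|\Lambda|}{\sigma\sqrt{2\pi}}.$$

Call a word *typical* if its rank is within $k^{2/3}$ of the mean and, in each large type $t$, it uses every nonzero letter and has at least $k_t/4$ nonzero positions. Call a cell typical if its large parts match a typical word. By the coupling and Hoeffding's inequality, the fractions of atypical words and cells are $e^{-\Omega(k^{1/3})}$. In particular, there are $o(w_0)$ atypical cells.

Divide the typical cells into $N_0$ *groups* according to their small parts. Each group is order-isomorphic to the set of typical words. Since $N=(1+o(1))N_0|\Lambda|$, we have $N_0\nu=(1+o(1))w_0$.

*A random chain.* Each factor of $\Lambda$ has two levels, the lower being a single least element. So result 1 gives a random maximal chain that contains each word with probability at least $1/\nu$. Apply to it an independent, uniformly random automorphism of $\Lambda$. This preserves the property. Moreover, given that the chain contains a word $v$, its law below $v$ is now invariant under permuting the nonzero positions of $v$ within each type. Indeed, each such permutation, combined with a relabeling of letters at each position, is an automorphism fixing $v$.

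*Families with few comparable pairs.* Let $v'<v$ be typical. In some type, $v'$ retains a nonempty proper subset of the nonzero positions of $v$. Hence $v'$ has at least $k^{3/4}/4$ images under these symmetries. They have equal rank, so a chain contains at most one of them. It follows that

$$\Pr[v'\text{ is on the chain}\mid v\text{ is on the chain}]\le4k^{-3/4}.$$

Let $\Delta=k^{2/3}$, and let $G$ be a family of typical words, each comparable with fewer than $\Delta$ others in $G$. Each $v\in G$ is the lowest member of $G$ on the chain with probability at least $(1-4k^{-1/12})/\nu$. These events are disjoint, so $|G|\le(1+o(1))\nu$. Summing over the groups and adding the atypical cells yields a number $n_0=(1+o(1))w_0$ with the following property:

> Every family of more than $n_0$ cells has a member comparable with at least $\Delta$ other members.

In particular $w(A,F)\le n_0$, which completes (a).

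*Counting antichains.* Given an antichain $J$, start with $G=\mathcal C(A,F)$ and $S=\emptyset$. While $|G|>n_0$, take the first cell $C\in G$, in a fixed order, that is comparable with at least $\Delta$ others in $G$. Remove $C$ from $G$. If $C\in J$, also add $C$ to $S$ and remove from $G$ all cells comparable with it.

At the end, $S\subseteq J\subseteq S\cup G$ and $|S|\le N/\Delta$. The set $S$ determines the entire run, and hence the final $G$. There are at most $(e\Delta)^{N/\Delta}$ choices of $S$. For $c\le1$ we obtain

$$Z_{\mathcal C(A,F)}(c)\le(e\Delta)^{N/\Delta}(1+c)^{n_0}.$$

Since $(N/\Delta)\ln(e\Delta)=O(w_0k^{-1/6}\ln k)$, this proves (b).

*Union-free families.* Each member $C$ of a union-free family has an atom $x_C$ that lies in no other member contained in $C$. Restrict the family to one group, and condition on the word $v$ of $C$ being on the chain. Descending from $v$ to the lowest typical rank sets at most $2k^{2/3}$ positions to zero. By symmetry, any given nonzero position is among them with probability at most $8k^{-1/12}$.

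The atom $x_C$ mentions at most $r$ positions. If none of them is set to zero, every typical word below $v$ on the chain represents a cell containing $x_C$, and so is not in the family. Thus $v$ is the lowest member of the family on the chain with unconditional probability at least $(1-8rk^{-1/12})/\nu$. Summing as before proves (c). ∎

### 4.4 Proof of Theorem 4

Safety follows from Theorem 3. By Lemma 1, it remains to bound the probability that a fresh trajectory reveals a new fact.

(a) By Dilworth's theorem, a finite partial order of width $w$ can be partitioned into $w$ chains. So the chg facts split into $W$ chains, and the other facts form $4D$ singletons. Apply Lemma 2(a). The simpler bound follows from $D\le W$ and $(\sqrt x+\sqrt y)^2\le2x+2y$.

(b) Only the $2D$ pre facts matter. Fix a set of them that a trajectory meets with probability greater than $\epsilon$. The sample misses this set with probability at most $e^{-m\epsilon}$. A union bound over the $4^D$ sets gives the first expression.

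For the second, let

$$\alpha=\sqrt{|\mathcal A|/e}+\sqrt{\ln(2/\delta)},\qquad\beta=\sqrt{D/e}+\sqrt{\ln(2/\delta)}.$$

Take disjoint subsamples of sizes $\lceil\alpha(\alpha+\beta)/\epsilon\rceil$ and $\lceil\beta(\alpha+\beta)/\epsilon\rceil$. Apply Lemma 2(a) to the first, using the action names as incomparable facts. With probability at least $1-\delta/2$, the chance that a fresh trajectory uses an action absent from this subsample is at most $\epsilon\alpha/(\alpha+\beta)$.

For each action that is present, at least one pre fact per atom has been revealed. So at most $D$ pre facts of these actions remain. Condition on the first subsample, and apply Lemma 2(a) to the second with these facts. With probability at least $1-\delta/2$, the chance of revealing a new one is at most $\epsilon\beta/(\alpha+\beta)$. The two bounds sum to $\epsilon$.

(c) Choose $\lambda\in(0,1/2]$ with $1/(1-\lambda)\le1+\eta/2$, and let $c=c_\lambda$. Then

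$$\ln Z_Q(c)\le\sum_{A,F}\Big(4c\,d(A,F)+\ln Z_{\mathcal C(A,F)}(c)\Big).$$

Pairs with $d(A,F)=0$ contribute nothing. For the other pairs with $k\ge1$, we have $d(A,F)\le k^r$ and $N\ge\prod_t(2^{k_t}-1)\ge2^{k-r}$. Thus $d(A,F)=o(w_0)$ as $k\to\infty$.

By Lemma 3, there is a threshold $k_0(r,\eta)$ such that each summand with $k\ge k_0$ is at most $(c+\lambda\eta/(2e))\,w(A,F)$. Every other summand is bounded by a constant depending on $r$ and $\eta$. Since $c/\lambda\le(1+\eta/2)/e$, a suitable $\kappa(r,\eta)$ gives

$$\frac{\ln Z_Q(c)+L}{\lambda}\le(1+\eta)\frac We+\kappa\,(|\mathcal A||\mathcal F|+L).$$

Lemma 2(b) completes the proof. ∎

## 5 Matching Lower Bounds

A planner need not reproduce the demonstrated plan, and it need not build a model at all. Call a planner *safe* if, whichever model generated its input trajectories, every plan it returns is valid in that model. To prove a lower bound for all safe planners, we use a few fluents to exclude alternative plans.

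**Definition 4 (Tags).** A set of *tags* in a signature consists of $\lceil\log_2|\mathcal A|\rceil$ nullary fluents and, for each type $t$, $\max_A\mathit{arity}(A,t)$ unary fluents of type $t$.

**Theorem 5.** *Fix a signature with tags, a binding family, $\epsilon\le1/4$, and $\delta\le1/2$. Let $n\ge1$ be the sum of $w(A,F)$ over all actions $A$ and all non-tag fluents $F$. There are a real model and a distribution with the following property. If a safe planner given $m$ trajectories solves a $1-\epsilon$ fraction of problems with probability at least $1-\delta$, then*

$$m\ge\frac{n+L}{15\,\epsilon},\qquad\text{and}\qquad m\ge(1-o(1))\frac{n}{e\,\epsilon}\ \text{ as }n\to\infty.$$

*For learning a safe $\epsilon$-adequate model, both bounds hold with $n=W$ in every signature with $W\ge1$, with or without tags.*

*Proof.* In $M^*$, each action requires the nullary tags to spell its own binary code. It also requires the $i$th unary tag of type $t$ to hold of its $i$th parameter of type $t$. Its effects are all of its positive parameter-bound literals over non-tag fluents.

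For each action $A$ and non-tag fluent $F$, fix a largest antichain in $\mathcal C(A,F)$. For each cell $C$ in it, choose an allowed binding $b$ and a grounded atom $g$ with $C=b^{-1}(g)$. Define a *hard problem* as follows:

- The objects are those in the image of $b$.
- The nullary tags spell the code of $A$.
- Each unary tag holds only of the object bound to the corresponding parameter of $A$, if there is one.
- Every non-tag atom other than $g$ is true, and $g$ is false.
- The goal is $g$.

Tags never change, so $\langle A,b\rangle$ is the only grounded action that is ever applicable. It solves the problem in one step, and we take this step as the trajectory.

Let $M_C$ be $M^*$ with the atoms of $C$ removed from the effects of $A$. In $M_C$, the hard problem for $C$ has no solution. Yet the trajectory of every other hard problem is unchanged. This is immediate for a different action or fluent. Another cell $C'$ of the same antichain still contains an effect, because $C'\not\subseteq C$. Hence a safe planner can return no plan for a hard problem absent from its sample.

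Give each of the $n$ hard problems probability $p=e\epsilon/n$. Give the remaining probability to a problem with an empty goal and an empty plan. Let $Y$ count the hard problems absent from the sample. The planner misses its target whenever $Y>n/e$.

Suppose $m\le n/(9\epsilon)$. The number of hard draws has mean at most $en/9$. By Markov's inequality, it is less than $(1-1/e)n$ with probability greater than $1/2$, and then $Y>n/e$. So success requires $m>n/(9\epsilon)$. Also, there are no hard draws with probability $(1-e\epsilon)^m\ge e^{-6\epsilon m}$. So success requires $m\ge L/(6\epsilon)$. Together these give the first bound.

For the second bound, fix $\eta\in(0,1)$ and suppose $m\le(1-\eta)/p$. Then

$$\mathbb EY=n(1-p)^m\ge(1-o(1))\,ne^{-1+\eta}.$$

Since $(1-2p)^m\le(1-p)^{2m}$, the indicators summed in $Y$ have nonpositive covariances, so $\operatorname{Var}Y\le n$. By Chebyshev's inequality, $Y>n/e$ with probability tending to one.

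For adequacy, use the same construction with no tags and no preconditions. The trajectory for an unobserved $C$ is not a trajectory of the consistent model $M_C$. A model guaranteed to be safe therefore cannot permit it, and the same calculations apply. ∎

Thus Theorem 4(a) is optimal for adequacy, within a universal constant, for every signature and binding family. For planning, we obtain the following exact asymptotics.

**Corollary 1.** *Consider one type, $a$ actions of arity $k$, and $f$ fluents of fixed arity $r\ge1$, together with a set of tags. Let $w$ be as in the table. Suppose that $k\to\infty$, $k+\log a=o(f)$, $\epsilon\le1/4$, $\delta\le1/2$, and $L=o(afw)$. Then the best safe planner needs $(1+o(1))\,afw/(e\epsilon)$ trajectories in the worst case, and Guarded SAM attains this.*

| Bindings | $w$ |
|---|---|
| Injective | $k^r$ |
| At most $h$ parameters per object, for fixed $h\ge2$ | $(k^h/h!)^r$ |
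| Unrestricted | $(r+1)^{k+1}/\sqrt{2\pi rk}$ |

*Proof.* We first check that each non-tag pair has width $(1+o(1))w$. The first row is immediate. In the second, there are at most $(\sum_{j\le h}\binom kj)^r=(1+o(1))w$ cells. Those with $r$ disjoint blocks of size $h$ form an antichain of size $(1-o(1))w$. The third row follows from Lemma 3(a), with $N=(1+o(1))(r+1)^k$ and $\sigma=\sqrt{rk}/(r+1)$.

The tags contribute an $O((k+\log a)/f)$ fraction of $W$, so Theorem 5 gives the lower bound. Theorem 4(b) and (c) give the upper bounds for the first and third rows. In the second row there are only $(1+o(1))afw$ facts in total. Apply Lemmas 1 and 2(a), treating every fact as a singleton. ∎

## 6 Related Work

The closest work is that of Juba, Le, and Stern (2021). The inference rules, the effect clauses, and the aim of computing the strongest safe model are theirs. Aineto and Scala (2024) characterize the best safe model in grounded domains as the intersection of all consistent models. Safe learning has also been extended to stochastic domains (Juba and Stern 2022) and numeric domains (Mordoch, Juba, and Stern 2023). We know of no earlier sample complexity analysis for non-injective bindings.

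Mordoch et al. (2024) prove upper and lower bounds for conditional effects, which match in order for fixed antecedent size. They express uncertainty about effects through disjunctive preconditions, as (2) does. Their lower bound uses rare one-step problems that a safe learner must observe individually, and Theorem 5 follows this outline. In their setting the difficulty comes from unknown antecedents. Here it arises with unconditional effects alone.

Safety is a form of the reliable learning of Rivest and Sloan (1988). Kivinen (1989) showed that reliable learning of simple Boolean classes can require exponentially many examples. Our antichain construction is a planning counterpart of this phenomenon. Given Lemma 1, the order of growth in Theorem 4(a) also follows from bounds for intersection-closed classes (Darnstädt 2015; Hanneke 2016). Those bounds do not give the sharp constant.

The constant $1/e$ appears in the bound of Berend and Kontorovich (2012) on the expected missing mass, where each observation reveals one item. Lemma 2 is a high-probability bound for observations that reveal arbitrary up-sets. Its successive removal of events resembles Wald's (1943) construction of tolerance regions.

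The counting procedure in Lemma 3 is due to Kleitman and Winston (1982). Its combination with random chains follows Noel, Scott, and Sudakov (2018) and the work they build on. For a unary fluent, the cells are the nonempty subsets of a set, and Lemma 3 reduces to classical facts about the Boolean lattice. In that case part (c) follows from Kleitman (1976).

## 7 Relaxing the Assumptions

In PDDL, an action may both delete and add an atom, and the add effect prevails. Repeated objects make this common, as when a truck moves from a location to itself. Under these *delete-then-add* semantics, an atom with cell $C$ is true after the action exactly when $C$ contains an add effect, or the atom was true and $C$ contains no delete effect. Theorem 5 holds unchanged, since its models have no delete effects. The upper bound needs a different learner.

**Theorem 6.** *Assume delete-then-add semantics, unrestricted bindings, and fluents of arity at most $r$. From $O_r((W+L)/\epsilon)$ trajectories one can learn a safe model that is $\epsilon$-adequate with probability at least $1-\delta$. Learning, testing applicability, and computing successors take time polynomial in $D$ and the input size.*

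*Proof.* Label each cell in a triplet by $00$, $01$, $10$, or $11$, according to the value of its atom before and after. Let $V_A$ be the set of atoms of $A$ that were ever observed false afterwards. None of these is an add effect.

The learner permits $\langle A,b\rangle$ in $s$ if $b(P_A)\subseteq s$ and every cell $C$ of $b$ matches a row below. The observed cells in the table are those of $A$.

| Value in $s$ | Condition on $C$ | New value |
|---|---|---|
| false | $C\subseteq V_A$ | false |
| false | $C$ contains an observed $01$ cell | true |
| true | $C\subseteq V_A$, and $C$ contains an observed $10$ cell | false |
| true | $C$ is a union of observed $11$ cells | true |

These tests take polynomial time. The first three rows give the real value, because a $01$ cell contains an add effect and a $10$ cell contains a delete effect. In the last row, any delete effect in $C$ lies in an observed $11$ cell inside $C$. That cell must also contain an add effect. Hence the model is safe.

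For adequacy, redefine $\omega(T)$ to contain the following facts for each action:

- its pre facts;
- each atom that is false after one of its steps in $T$;
- $(01,C)$ if $C$ contains a $01$ cell of $T$, and likewise $(10,C)$;
- $(11,x,C)$ if some $11$ cell $C'$ of $T$ satisfies $x\in C'\subseteq C$.

If $\omega(T)\subseteq\bigcup_i\omega(T_i)$, then $P_A$ holds at each step of $T$ and each cell matches the row for its label. So $T$ is permitted.

As $J$ ranges over sets of facts, the sets $H_J=\{T:\omega(T)\subseteq J\}$ form a finite class closed under intersection. Its smallest member containing the sample is given by $J=\bigcup_i\omega(T_i)$. For an intersection-closed class of VC dimension $v$ containing the target, the smallest member containing the positive examples has error $O((v+L)/m)$ with probability at least $1-\delta$ (Darnstädt 2015; Hanneke 2016). Our target is the member containing all trajectories. It remains to show that $v=O_r(W)$.

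In a shattered set, each trajectory has a fact that no other trajectory in the set has. Choose one such fact for each. At most $3D$ trajectories choose facts of the first two kinds. For each remaining trajectory, pick one of its own cells that witnesses the chosen fact.

Fix $(A,F)$. The $01$ cells picked are distinct and form an antichain, and so do the $10$ cells. Suppose an $11$ cell $C'$ is picked for $(11,x,C)$. No other trajectory in the set has an $11$ cell that contains $x$ and lies in $C'$. So the $11$ cells picked are distinct and union-free. By Lemma 3, there are $O_r(w(A,F))$ of them when $k$ is large. The same holds when $k$ is bounded, since the number of cells is then bounded. Summing gives $v\le3D+2W+O_r(W)=O_r(W)$. ∎

## 8 Conclusion and Future Work

Safe lifted action models can be learned in polynomial time without the injective action binding assumption. The number of trajectories required is governed by the width of the family of cells. It is linear in the potential model size when actions have bounded arity, and exponential in the action arity in the worst case. For injective, bounded-multiplicity, and unrestricted bindings, we determined it up to a factor of $1+o(1)$ in the regime of Corollary 1.

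Two questions remain. Our lower bound for arbitrary planners uses tags, so in signatures without them a planner might do better by finding alternative plans. We also have not determined the leading constant under delete-then-add semantics.
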